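# Copying Chores Instead of Removing Them: Approximate Envy-Freeness beyond Identical Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Liu proved that a leximin solution is EFX for identical valuations, under a definition in which an envious agent copies one of her chores into the envied bundle instead of dropping it. For non-additive valuations, the usual envy-cycle argument does not give even the "up to one item" version of this notion, called EF1±. We ask whether EF1± can be achieved for distinct valuations in their model of item-wise monotone goods and chores. First, we show that a complete EF1± allocation always exists for three agents, and more generally whenever all but two agents share a valuation. Then, we show that for any $n\ge2$ agents, EF1± can be achieved by leaving fewer than $\lfloor 2n/3\rfloor$ chores unallocated. No chore needs to be left out if the copied chore may belong to anyone. All these allocations can be found in polynomial time. The existence of complete EF1± allocations for four or more agents remains open in general.

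## 1 Introduction

When indivisible tasks are shared out, some envy is usually unavoidable, and fairness notions bound it by a thought experiment. For chores there are two natural experiments. An envious agent may imagine being excused from one of her chores, or she may imagine that the agent she envies has to do that chore as well. The two agree for additive valuations. They differ when the burden of a chore depends on what else one has to do, as with deliveries along a route.

Most of the literature uses the first experiment. Chen and Liu [2020] use the second, in which the envious agent's own bundle is never altered. They show that, for identical valuations, a leximin allocation passes it for *every* choice of the item. This cannot hold for distinct valuations in general. Under the first experiment there is a safe fallback: it is always possible to make *some* item work [Bhaskar et al., 2021]. Does the second experiment have such a fallback too?

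The known argument does not carry over. It gives the next chore to an agent who envies nobody, because removing that chore restores her previous position. Copying the chore need not help her, since it may be costly in her bundle and free in everyone else's. In fact, for three agents there are envy-free partial allocations to which the last chore cannot be added, however the bundles are then reassigned (Section 4.2).

We show that the fallback nevertheless exists for three agents. For any number of agents, it exists once fewer than $2n/3$ chores are set aside.

### 1.1 Related work

Lipton et al. [2004] introduced envy-cycle elimination, which finds an allocation that is envy-free up to one item (EF1) for monotone goods. Bhaskar et al. [2021] extended this guarantee to item-wise monotone goods and chores, which they call doubly monotone, by trading along top trading cycles. Their guarantee removes chores.

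Building on Plaut and Roughgarden [2020], Chen and Liu [2020] obtained envy-freeness up to any item (EFX) with copied chores for identical item-wise monotone valuations. Bérczi et al. [2020] noted that this notion differs from the ones based on removal. It coincides with the usual EFX when there are only goods, and when valuations are additive. It can therefore be unattainable for three agents with monotone goods [Akrami et al., 2026], and for two pairs of identical agents with additive chores [He and Tao, 2026].

The closest work is that of Aleksandrov [2020], who defined EF1± and showed that it can be achieved for two agents and for additive valuations. We know of no earlier existence result for three or more agents with distinct general valuations.

Copies appear in other fairness notions as well. Freeman et al. [2020] studied equitability up to a duplicated chore for additive valuations. Their algorithm compares the agents after giving each a hypothetical copy of the next chore, and our "best place" rule is the same idea. Hosseini et al. [2024] remove envy by adding dubious chores, and Neoh and Teh [2025] study a variant of EFX in which a good is copied into the envious agent's bundle. Trading along a cycle while handing out distinct unallocated items is an idea from work on partial EFX allocations of goods [Chaudhury et al., 2021].

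### 1.2 Our contribution

Our existence results hold for item-wise monotone valuations. They need not be additive, and agents may disagree on which items are chores.

- In Section 2, we give the model and the basic operations that preserve fairness.
- In Section 3, we show that a complete EF1± allocation exists whenever all but two agents have the same valuation. This covers every instance with three agents. It also covers both counterexamples cited above, so "one item" cannot be strengthened to "any item".
- In Section 4, we show that for any $n\ge2$ there is an EF1± allocation that omits fewer than $\lfloor 2n/3\rfloor$ chores. For four agents, this is at most one chore. We also obtain complete allocations under two relaxations of EF1±, and we show that extending an arbitrary EF1± allocation can get stuck with $\lceil n/2\rceil-1$ chores left.

## 2 Model

There is a set $\mathcal N=\{1,\dots,n\}$ of agents and a finite set $\mathcal M$ of indivisible items. We write $S+o$ for $S\cup\{o\}$ and $S-o$ for $S\setminus\{o\}$.

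Agent $i$ has a valuation $v_i:2^{\mathcal M}\to\mathbb R$ with $v_i(\emptyset)=0$. As in Chen and Liu [2020], valuations are *item-wise monotone*. This means that agent $i$ splits $\mathcal M$ into goods $G_i$ and chores $C_i$ so that
$$v_i(S+g)\ge v_i(S)\ge v_i(S+c)\qquad\text{for all } S\subseteq\mathcal M,\ g\in G_i,\ c\in C_i.$$
Agents with the same valuation use the same split. The items of $K=\bigcap_i C_i$ are the *common chores*.

An *allocation* $A=(A_1,\dots,A_n)$ gives the agents pairwise disjoint bundles. It is *complete* if the bundles cover $\mathcal M$. Running times assume access to the valuations through value queries.

### 2.1 Fairness notions

**Definition 1 (Acceptance).** For disjoint bundles $S$ and $T$, agent $i$ *accepts $S$ against $T$* if at least one of the following holds:

- **(E)** $v_i(S)\ge v_i(T)$;
- **(G)** $v_i(S)\ge v_i(T-g)$ for some $g\in T\cap G_i$;
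- **(C)** $v_i(S)\ge v_i(T+c)$ for some $c\in S\cap C_i$.

She *accepts* a bundle in a list of disjoint bundles if she accepts it against every other bundle in the list. We add the words *without copies* when (E) and (G) suffice.

**Definition 2 (EF1±).** An allocation is EF1± if every agent accepts her own bundle.

The EFX notion of Chen and Liu asks that, whenever (E) fails, the inequalities in (G) and (C) hold for all eligible items. It implies EF1±, because if no item is eligible then $v_i(S)\ge0\ge v_i(T)$. The usual EF1 replaces the inequality in (C) by $v_i(S-c)\ge v_i(T)$.

### 2.2 Adding one item

Let $B=(B_1,\dots,B_n)$ be a list of disjoint bundles, and let $x\in C_i$ lie in none of them. A *best place* of $x$ for agent $i$ is an index $j$ maximizing $v_i(B_j+x)$. Two facts follow directly from the definitions.

- **(F1)** If agent $i$ accepts $S$ against $T$, she still does after new items of $C_i$ are added to $T$ or new items of $G_i$ are added to $S$. The same condition applies, with the same item.
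- **(F2)** If $j$ is a best place of $x$ for agent $i$, she accepts $B_j+x$ against every $B_l$ with $l\ne j$, by copying $x$.

The next lemma is the goods phase of Lipton et al. [2004] and Bhaskar et al. [2021]. We include the proof because we apply it to allocations that already contain common chores.

**Lemma 1.** *Let $A$ be EF1± without copies. In polynomial time one can add all unallocated items of $\mathcal M\setminus K$, reassigning bundles if needed, so that the result is EF1± without copies.*

*Proof.* Let $z\notin K$ be unallocated. While the envy graph has a cycle, give each agent on the cycle the bundle she envies. The list of bundles is unchanged and nobody's value falls. So (E) and (G) are preserved, and each agent who moves satisfies (E) against her former bundle. Every such trade reduces the number of envy edges.

When the graph is acyclic, consider the agents for whom $z$ is a good, and give $z$ to one of them who is envied by none of them. The others among them satisfy (G) against the new bundle by removing $z$. All remaining comparisons are covered by (F1). Repeat for each item. ∎

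## 3 EF1± allocation of goods and chores for three agents

In this section we prove the following theorem. For $n=3$, its hypothesis places no restriction beyond the model.

**Theorem 1.** *Let $n\ge3$ agents have item-wise monotone valuations with $v_3=\dots=v_n$. Then a complete EF1± allocation exists and can be found in polynomial time.*

Call agents 1 and 2 *special* and the others *regular*. The regular agents prepare $n$ bundles, all of which they accept. Some of their chores are held in reserve, to be taken on by the special agents. The main issue is when to stop preparing bundles. We stop just before some bundle would attract both special agents even with the whole reserve attached to it.

Formally, a *state* is a pair $(B,R)$, where $B=(B_1,\dots,B_n)$ is a list of disjoint bundles that are all accepted by the regular agents, and $R\subseteq C_3$ is disjoint from these bundles. An index $j$ is *dominant* for a special agent $i$ if
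$$v_i(B_j\cup R)>v_i(B_l)\qquad\text{for all } l\ne j.$$
The state is *contested* if some index is dominant for both special agents.

A *completion* of a state gives two different bundles of $B$ to the special agents, divides $R$ between these two agents, and gives the other bundles to the regular agents. By (F1), the regular agents accept their bundles in every completion. So only the special agents need to be checked.

**Lemma 2.** *Given an uncontested state $(B,R)$, one can find in polynomial time an EF1± allocation of all the items in $B_1\cup\dots\cup B_n\cup R$.*

*Proof.* For each $x\in R$, fix a best place $a(x)$ of $x$ for the regular agents. Moving $x$ from $R$ to $B_{a(x)}$ gives a new state by (F1) and (F2). We call it the *$x$-successor*. As long as some successor is uncontested, move to it. We may therefore assume that $(B,R)$ is uncontested and all its successors are contested.

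We show that this state has an EF1± completion. Suppose for contradiction that it has none.

First, no index is dominant for either special agent. Indeed, if $j$ were dominant for one of them, it would not be dominant for the other. The first could take $B_j\cup R$ and the second her favorite among the other bundles, and neither would envy anyone.

It follows that $R\neq\emptyset$. Otherwise each special agent would have at least two favorite bundles, and they could take different ones.

Fix $x\in R$ and write $a=a(x)$. Let $j=j(x)$ be dominant for both special agents in the $x$-successor. Then $j\ne a$, since otherwise $j$ would be dominant in $(B,R)$. Put
$$P_x=B_j\cup(R-x).$$
Dominance in the successor says that, for $i\in\{1,2\}$,
$$v_i(P_x)>v_i(B_a+x)\quad\text{and}\quad v_i(P_x)>v_i(B_l)\ \text{ for all } l\notin\{j,a\}.\tag{1}$$
If $x$ were a good for a special agent $i$, we would have $v_i(B_j\cup R)\ge v_i(P_x)$ and $v_i(B_a+x)\ge v_i(B_a)$. Then (1) would make $j$ dominant for her in $(B,R)$. Since $x$ was arbitrary, every item of $R$ is a chore for both special agents.

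Now replace $B_j$ by $P_x$ in the list $B$, and let $k$ be a best place of $x$ for agent 1 in this new list. By (F2), she accepts the bundle obtained by adding $x$ there.

**Case 1: $k=j$.** Agent 1 takes $P_x+x=B_j\cup R$. Since $j$ is not dominant for agent 2, she can take another bundle and envy nobody. This completion is EF1±, a contradiction.

**Case 2: $k=a$.** Agent 1 takes $B_a+x$ and agent 2 takes $P_x$. By (1), agent 2 envies nobody. This is again a contradiction.

**Case 3: $k\notin\{j,a\}$.** Agent 1 takes $B_k+x$ and agent 2 takes $P_x$. By (1), and since $x$ is a chore for agent 2, the only bundle she can envy is $B_a$. As this completion is not EF1±, she does not accept $P_x$ against $B_a$. In particular,
$$v_2(B_a)>v_2(P_x)\quad\text{and}\quad v_2(B_a+y)>v_2(P_x)\ \text{ for all } y\in R-x.\tag{2}$$

Thus Case 3 occurs, and (2) holds, for every $x\in R$. We now compare different items of $R$.

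Since $v_2(B_j)\ge v_2(P_x)$, (1) and (2) show that agent 2 strictly prefers both $B_{j(x)}$ and $B_{a(x)}$ to every other bundle of $B$. Hence the unordered pair $\{j(x),a(x)\}$ does not depend on $x$.

Suppose that $R$ contains two distinct items $x$ and $y$, and keep writing $j=j(x)$ and $a=a(x)$. There are two possibilities.

1. If $a(y)=a$, then (2) and (1) give
$$v_2(B_a+y)>v_2(P_x)>v_2(B_a+x)>v_2(P_y)>v_2(B_a+y).$$
2. If $a(y)=j$ and $j(y)=a$, then $P_x$ is obtained from $B_j+y$ by adding chores, and $P_y$ is obtained from $B_a+x$ in the same way. So (1) gives
$$v_2(B_j+y)\ge v_2(P_x)>v_2(B_a+x)\ge v_2(P_y)>v_2(B_j+y).$$

Both are impossible, so $R=\{x\}$ and $P_x=B_j$. Give $B_k+x$ to agent 1 and $B_a$ to agent 2. This is a completion, because nothing has been added to $B_j$. Agent 1 accepts her bundle, and agent 2 envies nobody by (1) and (2). This is the final contradiction.

The argument names polynomially many completions and shows that one of them is EF1±, so it can be found by testing each. ∎

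It remains to reach an uncontested state. We show that if an attempt to build one fails, the failure itself yields a fair allocation.

*Proof of Theorem 1.* Split the items into three sets: the common chores $K$, the set $Y=G_1\cup G_2$, and the set $Z=G_3\cap C_1\cap C_2$.

Start with empty bundles and $R=K$. This state is uncontested, since $v_i(K)\le 0=v_i(\emptyset)$. Insert the items $z\in Y$ one at a time as follows:

- if $z\in G_3$, add it to a bundle of least $v_3$-value;
- if $z\in C_3$, add it to $R$.

The regular agents continue to accept all bundles without copies. Against an enlarged bundle they remove $z$, and from that bundle they use (F1).

**Case 1: Some insertion makes the state contested.** Let $z$ be the first such item, and let $(B,R)$ be the state just before its insertion. Let $j$ be dominant for both special agents just after it, and put $P=B_j\cup R$.

Suppose first that $z$ was added to $B_j$ or to $R$. Then both special agents strictly prefer $P+z$ to every $B_l$ with $l\ne j$. Since $(B,R)$ is uncontested, $j$ was not dominant for one of them, say agent 2. Let $B_l$ be her favorite among the bundles with $l\ne j$. Then
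$$v_2(P+z)>v_2(B_l)\ge v_2(P),$$
so $z\in G_2$. Complete the new state by giving $P+z$ to agent 1 and $B_l$ to agent 2. Agent 1 envies nobody. Agent 2 envies only agent 1, and satisfies (G) by removing $z$.

Suppose instead that $z$ was added to $B_a$ with $a\ne j$. It is a good for some special agent, say agent 1. Then $v_1(P)>v_1(B_a+z)\ge v_1(B_a)$, so $j$ was already dominant for agent 1 in $(B,R)$. Hence it was not dominant for agent 2. Complete $(B,R)$ by giving $P$ to agent 1 and letting agent 2 take her favorite among the other bundles. Neither of them envies anyone.

Either way, we have an allocation that is EF1± without copies and contains all of $K$. Lemma 1 makes it complete.

**Case 2: The state remains uncontested.** Lemma 2 gives an EF1± allocation of $K\cup Y$. Add the items $z\in Z$ one at a time, each to a regular agent whose bundle has least $v_3$-value among the regular agents. The other regular agents satisfy (G) against the enlarged bundle by removing $z$. The recipient and the special agents are covered by (F1). The final allocation is complete and EF1±. ∎

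## 4 EF1± allocation of goods and chores for any number of agents

We now allow all valuations to differ. By Lemma 1, only the common chores cause difficulty.

An agent may rely on one of her own chores to accept her bundle, and she loses that chore when she trades the bundle away. By (F2), she can trade safely if she takes a fresh chore to its best place. The proof below uses this, together with the observation that an agent needs no fresh chore if one has just been added to the bundle she leaves.

**Theorem 2.** *Let $n\ge2$ agents have item-wise monotone valuations, of which $t$ are distinct. In polynomial time one can find an EF1± allocation that leaves fewer than $\min\{t,\lfloor 2n/3\rfloor\}$ items unallocated, all of them common chores.*

*Proof.* Allocate $\mathcal M\setminus K$ by Lemma 1, starting from empty bundles. Let $A$ be the current EF1± allocation and $U\subseteq K$ the set of unallocated items. It suffices to allocate at least one more item whenever $|U|\ge t$ or $|U|\ge\lfloor 2n/3\rfloor$.

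In each case we define a map $\pi:\mathcal N\to\mathcal N$ and choose one of its cycles, possibly a fixed point. Each agent $i$ on the cycle receives $A_{\pi(i)}$, and some of them also receive an item of $U$. Bundles gain only common chores, so by (F1) the agents off the cycle still accept their bundles.

**Case 1: $|U|\ge t$.** Assign a different item of $U$ to each distinct valuation, and let $x_i$ be the item assigned to $v_i$. Let $\pi(i)$ be a best place of $x_i$ for agent $i$, chosen identically for agents with the same valuation. The map $\pi$ is injective on a cycle, so the agents on the cycle have different valuations and different items. Give each of them $A_{\pi(i)}+x_i$. They accept these bundles by (F2) and (F1).

**Case 2: $|U|\ge\lfloor 2n/3\rfloor$.** If some agent's own bundle is a best place for her of some $x\in U$, give her $x$. The result is EF1± by (F2) and (F1). Assume now that this never happens.

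For each agent $i$, let $e(i)$ maximize $v_i(A_j)$ over $j\ne i$. Every $x\in U$ has a best place $j\ne i$ for agent $i$, so
$$v_i(A_{e(i)})\ge v_i(A_j)\ge v_i(A_j+x)\ge v_i(A_i+x).\tag{3}$$

Consider the undirected graph with edges $\{i,e(i)\}$. It has no loops, and each of its subgraphs has at most as many edges as vertices. Each nonempty subgraph therefore has a vertex of degree at most two, and the graph can be greedily colored with three colors. Let $I$ be a largest color class and let $D=\mathcal N\setminus I$. Then $|D|\le\lfloor 2n/3\rfloor$, and $e(i)\in D$ for every $i\in I$.

Assign distinct items $x_d\in U$ to the agents $d\in D$. For $d\in D$, let $\pi(d)$ be a best place of $x_d$ for $d$. For $i\in I$, let $\pi(i)=e(i)$. Along a cycle of $\pi$, give $A_{\pi(d)}+x_d$ to each $d\in D$ and $A_{e(i)}$ to each $i\in I$. Since $\pi(I)\subseteq D$, the cycle meets $D$, and at least one new item is allocated.

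The agents of $D$ on the cycle accept their bundles by (F2) and (F1). An agent $i\in I$ on the cycle has a predecessor $d\in D$, so her former bundle has become $A_i+x_d$. By (3), she does not envy it. By the choice of $e(i)$, she envies no other bundle either. ∎

### 4.1 Complete allocations

All items can be allocated under either of two relaxations. One exempts a single agent. The other lets an agent name any chore, wherever it is, and imagine that both she and the envied agent have to do it.

**Definition 3.** An allocation is *EF1 with a shared chore* if it satisfies Definition 2 with (C) replaced by

- **(C′)** $v_i(S\cup\{c\})\ge v_i(T\cup\{c\})$ for some $c\in C_i$.

Condition (C) is the case $c\in S$ of (C′). Also, (C′) implies $v_i(S)\ge v_i(T\cup\{c\})$, so the envy can still be removed by changing only the envied bundle. For additive valuations, (C′) with $c\notin S$ implies (E), and Definition 3 is exactly EF1.

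**Theorem 3.** *For any number of agents with item-wise monotone valuations, each of the following can be found in polynomial time:*

1. *a complete allocation that is EF1 with a shared chore;*
2. *a complete allocation in which all agents except at most one accept their bundles in the sense of Definition 1.*

*Proof.* In both parts, allocate $\mathcal M\setminus K$ by Lemma 1 and then add the common chores $x$ one at a time.

For the first part, let $\pi(i)$ be a best place of $x$ for agent $i$. Give each agent $i$ on a cycle of $\pi$ the bundle $A_{\pi(i)}$, and give $x$ to any one of them. In the new allocation $A'$, every agent $i$ on the cycle has $v_i(A'_i\cup\{x\})\ge v_i(A'_j\cup\{x\})$ for all $j$. The other agents keep their bundles, and each of (E), (G) and (C′) is preserved when $T$ gains a chore.

For the second part, maintain an agent $f$, initially arbitrary, such that everyone else accepts her own bundle. Let $j$ be a best place of $x$ for $f$. Add $x$ to $A_j$, and exchange the bundles of $f$ and $j$ if $j\ne f$. Now $f$ accepts her bundle by (F2), and all agents other than $f$ and $j$ accept theirs by (F1). Continue with $j$ in the role of $f$. ∎

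### 4.2 Limitations of extending a partial allocation

The proof of Theorem 2 extends an arbitrary EF1± allocation by adding chores and reassigning bundles. No argument of this kind can guarantee fewer than $\lceil n/2\rceil-1$ unallocated chores.

**Theorem 4.** *Let $n\ge3$ and $1\le r<n/2$. There is an instance with $2n+r$ common chores and an envy-free allocation of $2n$ of them with the following property. No EF1± allocation can be obtained by adding one or more of the remaining chores to its bundles and then reassigning the bundles.*

*Proof.* Take all indices modulo $n$. The chores form disjoint pairs $B_1,\dots,B_n$ and a further set $X$ of size $r$. Let $d(i,j)\in\{0,\dots,n-1\}$ be the residue of $j-i$. Agent $i$'s cost for a set $S$ is
$$-v_i(S)=\begin{cases} n & \text{if } B_i\subseteq S \text{ and } S\cap X\ne\emptyset,\\ \max\{d(i,j): B_j\subseteq S\} & \text{otherwise,}\end{cases}$$
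where the maximum of the empty set is $0$. These costs are monotone. Giving $B_i$ to agent $i$ is envy-free, since it costs her $0$.

Add chores of $X$ to obtain bundles $B'_1,\dots,B'_n$. Let $J$ be the set of indices of the enlarged bundles, so $1\le|J|\le r$. For agent $i$, the bundle $B'_j$ costs $d(i,j)$, except that $B'_i$ costs $n$ if $i\in J$.

The bundle $B'_{i+1}$ costs her $1$ even after any single chore is copied into it, because one chore cannot complete another pair. So she can accept only a bundle of cost at most $1$. This leaves $B'_{i+1}$, and also $B'_i$ if $i\notin J$.

Suppose that some assignment of the bundles is EF1±. An agent $i\in J$ must receive $B'_{i+1}$. Then agent $i+1$ must receive $B'_{i+2}$, and so on. Hence every agent $i$ receives $B'_{i+1}$.

Since $|J|<n/2$, there is an $i$ with $i,i+1\notin J$. This agent holds $B_{i+1}$ at cost $1$, while $B_i$ costs her $0$ even with a chore of $B_{i+1}$ copied into it. She does not accept her bundle, a contradiction. ∎

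For $n=3$ and $r=1$, giving the last chore to any agent yields an allocation that is EF1 in the usual sense but not EF1±. Theorem 1 still applies to this instance, so its fair allocation must break up the pairs. This is why Lemma 2 looks at the whole reserve before placing a chore.

## 5 Conclusion and future work

For item-wise monotone valuations, the copying experiment of Chen and Liu remains usable well beyond identical agents once "any item" is weakened to "one item". A complete EF1± allocation exists for three agents, and whenever all but two agents are identical. For any number of agents, it is enough to omit fewer than $2n/3$ chores, to exempt one agent, or to let the copied chore belong to anyone.

We have not settled whether a complete EF1± allocation always exists. The smallest open case has four distinct valuations, where Theorem 2 leaves at most one chore. It would also be interesting to know whether $o(n)$ omitted chores suffice. By Theorem 4, a positive answer to either question must control how the partial allocation is built, or be willing to take it apart.
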